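\documentclass[11pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\V}{\mathbb V}
\newcommand{\F}{\mathbb F}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\dd}{\mathsf d}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Strong Rates of Convergence for Space-Time Discretization of Nonlinear Backward SPDEs, and of Super-Parabolic Stochastic Hamilton--Jacobi--Bellman Equations with Controlled Diffusion}
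\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze a time-implicit finite element scheme for strongly monotone backward stochastic PDEs whose drift contains $Z$ and $\nabla Z$, and whose data are sufficiently regular in space and Lipschitz functionals of a diffusion. On quasi-uniform meshes, and with exact conditional expectations, the strong error is $O(h+\tau^{1/2})$ without any coupling of $h$ and $\tau$. For path-dependent data, $\tau^{1/2}$ is multiplied by $|\log\tau|$. The result covers fully nonlinear stochastic Hamilton--Jacobi--Bellman and Isaacs equations on the torus, under super-parabolicity alone in one space dimension, and under a Cordes-type condition in higher dimensions. For a periodic control problem with random coefficients and a non-degenerate scalar state with controlled diffusion, the scheme with $h^2\approx\tau|\log\tau|$ yields a piecewise constant feedback which is optimal up to $O(\tau^{1/2}|\log\tau|)$.
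\end{abstract}

\medskip
\noindent{\bf Keywords:} Strong error estimate, backward stochastic PDE, stochastic Hamilton--Jacobi--Bellman equation, $L^2$-regularity, Cordes condition

\medskip
\noindent{\bf AMS 2020 subject classification:} 60H35, 60H15, 65M60, 93E20

\section{Introduction}

Let $\T^d$ be a flat torus, $T>0$, $W$ an $\R^m$-valued Wiener process, and $S$ an $\R^k$-valued diffusion driven by $W$. The main object of this work is the pair $(Y,Z)$ of adapted random fields which solves the fully nonlinear backward stochastic PDE ({\bf BSPDE} for short)
\begin{equation}\label{bspde}
\left\{\begin{aligned}
&\mathrm dY=-F\bigl(t,x,S,Y,\nabla Y,\nabla^2Y,Z,\nabla Z\bigr)\rd t+Z\rd W\qquad\text{in }[0,T]\times\T^d,\\
&Y(T)=\xi(S)\,.
\end{aligned}\right.
\end{equation}
The data may depend on the whole past of $S$. We write $p,M,Q$ for the arguments of $F$ that are occupied by $\nabla Y,\nabla^2Y,\nabla Z$. The principal example comes from the minimization of
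\begin{equation}\label{cost}
\mathcal J(u)=\E\Bigl[\int_0^Tf\bigl(t,X(t),S,u(t)\bigr)\rd t+\xi(S)\bigl(X(T)\bigr)\Bigr]
\end{equation}
subject to
\begin{equation}\label{state}
\mathrm dX=b(t,X,S,u)\rd t+\sigma(t,X,S,u)\rd W+\bar\sigma(t,X,S,u)\rd\overline W\,,\qquad X(0)=X_0\,,
\end{equation}
where $\overline W$ is a second, independent Wiener process. We call this problem {\bf SOC}. With $a=\frac12(\sigma\sigma^\top+\bar\sigma\bar\sigma^\top)$ and
\begin{equation}\label{ham}
F=\min_u\cH^u\,,\qquad\cH^u=a:M+\sigma:Q+b\cdot p+f\,,
\end{equation}
equation \eqref{bspde} is the stochastic Hamilton--Jacobi--Bellman equation of Peng \cite{Peng92}; see also \cite{Qiu18}. As soon as $\sigma$ depends on the control, it is nonlinear in both $\nabla^2Y$ and $\nabla Z$.

The error analysis for {\bf BSPDE}s has concentrated on the backward stochastic heat equation. The estimate in \cite{Wang16} involves a ratio of the discretization parameters, and \cite{DP16} treats a semi-discretization in space. Prohl and Wang \cite{PW21} obtained the unconditional rate $h+\tau^{1/2}$. Their bound for $Z$ uses two Malliavin derivatives of the data, and they remark that it is unclear whether their strategy works once $Z$ enters the drift. Since then, a term $\beta Z$ has been included (see \cite{PW24}), and Li and Xie \cite{LX1,LX2} have studied semi-discretizations with a Lipschitz function of $Z$. Such terms are bounded perturbations. In contrast, $\nabla Z$ belongs to the principal part of the equation \cite{DT12}. Further schemes can be found in \cite{LT21,Dai13}, but we know of no rate for a space-time discretization of \eqref{bspde} that is derived from Lipschitz assumptions on the data.

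For problem {\bf SOC} itself, rates are mostly obtained from monotonicity of the scheme, and they concern the value only. In the Markovian case, piecewise constant controls have order $1/4$ \cite{JPR19}, and the probabilistic scheme of \cite{FTW11} has the one-sided orders $1/4$ and $1/10$. For path-dependent problems, \cite{Tan14} obtains the order $1/8$. For non-convex equations, the method of \cite{CS08} gives an unspecified positive order. These works cover multi-dimensional or degenerate problems that we do not treat. In the class considered below we obtain the order $1/2$, in a norm which controls $\nabla^2Y$ and $\nabla Z$, and hence the feedback law.

Our first goal is an unconditional error estimate for backward equations in a Gelfand triple whose drift is Lipschitz and jointly strongly monotone in $(Y,Z)$, and which satisfy a coercivity condition one level higher (Theorem \ref{main}). Its core is Theorem \ref{zreg}, which bounds the temporal increments of $Z$ independently of the dimension and requires no differentiability of the data. This extends the $L^2$-regularity theorem of Zhang \cite{Zhang04} to unbounded nonlinear drifts. From \cite{Zhang04,PW21} we take the representation of $Z$ as a Malliavin derivative, and from \cite{Zhang04} its factorization through the flow of $S$. The new step concerns path-dependent data. We show that the Malliavin derivative has bounded quadratic variation in its parameter, and then restrict it to the diagonal by the dyadic argument of Rademacher and Menshov.

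Our second goal is to apply this estimate to {\bf BSPDE}s. Theorem \ref{semi} answers the question from \cite{PW21} for piecewise affine elements, with $Z$ and $\nabla Z$ in the drift. Theorem \ref{full} treats \eqref{bspde}. It assumes that $F$ is Lipschitz, that $\xi$ is $H^2$-valued and Lipschitz with values in $H^1$, and that for some $\lambda,\delta_0>0$ the derivatives $(a,\sigma)=(\partial_MF,\partial_QF)$ satisfy almost everywhere
\begin{equation}\label{cordes}
\frac2d\tr a-|\sigma|^2-\frac1\lambda\Bigl|a-\frac{\tr a}{d}\,\mathrm{Id}\Bigr|^2-\frac{d-1}{d}\,\lambda\ \geq\ \delta_0\,,
\end{equation}
where $|\cdot|$ is the Frobenius norm. For $d=1$ this is just the super-parabolicity condition $2a-|\sigma|^2\geq\delta_0$. No convexity of $F$ is needed, and $S$ may be degenerate and of any dimension. With $C^1$-elements we prove
\[
\sum_n\E\int_{t_n}^{t_{n+1}}\Bigl(\|Y(t)-Y^n\|_{H^2}^2+\|Z(t)-Z^n\|_{H^1}^2\Bigr)\rd t\leq C\bigl(h^2+\tau\ell_\tau^2\bigr)\,,
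\]
where $\ell_\tau=1$ for Markovian data and $\ell_\tau\approx|\log\tau|$ for path-dependent data. For $\sigma=0$, \eqref{cordes} is a parabolic Cordes condition. The idea of testing a fully nonlinear equation with a Laplacian under such a condition is borrowed from the deterministic theory, in particular from Smears and S\"uli \cite{SS16}; see also \cite{BPR21} for $d=1$. Well-posedness then follows by standard variational arguments.

Our third goal is to turn the discrete solution into a control. For $d=1$, bounded periodic coefficients and $\bar\sigma^2\geq\delta_0$, Theorem \ref{control} shows that $Y(0,X_0)$ is the value of {\bf SOC}. If $h^2\approx\tau|\log\tau|$, the computed feedback, frozen on each time step, is optimal up to $C\tau^{1/2}|\log\tau|$.

As in \cite{PW21}, conditional expectations are evaluated exactly, and we do not discuss their cost. We do not treat degenerate equations, or boundary conditions in the fully nonlinear case, and we do not know the optimal power of the logarithm.

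Section \ref{pre} contains the assumptions and a priori bounds. Section \ref{abstract} proves the regularity theorem and the abstract error estimate. These are applied to {\bf BSPDE}s in Section \ref{pde}, and to problem {\bf SOC} in Section \ref{feedback}.

\section{Preliminaries}\label{pre}

\subsection{Notation --- involved processes and assumptions on the data}

Let $\F=\{\mathcal F_t\}$ be the augmented filtration of $W$, and $\E_t=\E[\,\cdot\,|\mathcal F_t]$. For a Hilbert space $\mathbb K$, we denote by $L^2_\F(\mathbb K)$ the progressively measurable elements of $L^2(\Omega\times(0,T);\mathbb K)$. Let $\mathbf D$ be the set of c\`adl\`ag paths $s:[0,T]\to\R^k$, and $\|s\|_t=\sup_{r\leq t}|s(r)|$. The process $S$ solves
\[
\mathrm dS=\mu(S)\rd t+\sum_{i=1}^m\nu_i(S)\rd W_i\,,\qquad S(0)=S_0\in\R^k\,,
\]
with globally Lipschitz $\mu,\nu_i$. The variable $\Sigma=1+\|S\|_T$ has moments of all orders.

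We use the time mesh $t_n=n\tau$, $\tau=T/N$, and put $I_n=[t_n,t_{n+1})$ and $\Delta_{n+1}W=W(t_{n+1})-W(t_n)$. The Euler approximation $S^\tau$ of $S$ is regarded as a path which is constant on each $I_n$. Two cases are treated simultaneously:
\[
\begin{array}{lll}
\text{path-dependent:}&\dd(t,s;t',s')=|t-t'|^{1/2}+\|s(\cdot\wedge t)-s'(\cdot\wedge t')\|_T\,,&\ell_\tau=1+\log N\,;\\[1mm]
\text{Markovian:}&\dd(t,s;t',s')=|t-t'|^{1/2}+|s(t)-s'(t')|\,,&\ell_\tau=1\,.
\end{array}
\]
Put $\dd_t=\dd(t,S;t_n,S^\tau)$ for $t\in I_n$, and $\dd_T=\dd(T,S;T,S^\tau)$. The strong error estimate for the Euler scheme, and the moment bounds for the modulus of continuity of $S$ (see \cite{FN10}), give
\begin{equation}\label{euler}
\sup_{t\in[0,T]}\E\bigl[\dd_t^4\bigr]\leq C\tau^2\ell_\tau^4\,.
\end{equation}

Let $\HH$ be a separable Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. Let $A\geq1$ be self-adjoint on $\HH$ with compact inverse, and let $\HH_r$ be the associated scale of spaces, with norms $|v|_r=|A^{r/2}v|$. The pairing of $\HH_{-1}$ and $\HH_1$ is denoted by $\langle\cdot,\cdot\rangle$, and $P_j$ is the projection onto the first $j$ eigenvectors of $A$. We consider the backward equation
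\begin{equation}\label{bsee}
\mathrm dY(t)=-G\bigl(t,S,Y(t),Z(t)\bigr)\rd t+Z(t)\rd W(t)\,,\qquad Y(T)=\xi(S)\,,
\end{equation}
where $G:[0,T]\times\mathbf D\times\HH_1\times\HH^m\to\HH_{-1}$ and $\xi:\mathbf D\to\HH$. Solutions are sought in $L^2_\F(\HH_1\times\HH^m)$.

\begin{assumption}
There are $L\geq1$ and $\delta\in(0,1]$ such that the following holds for all arguments.
\begin{enumerate}[{\rm({A}1)}]
\item $|G(0,0,0,0)|_{-1}+|\xi(0)|\leq L$, \ $|\xi(s)-\xi(s')|\leq L\,\dd(T,s;T,s')$, and
\[
|G(t,s,y,z)-G(t',s',y',z')|_{-1}\leq L\bigl(|y-y'|_1+|z-z'|\bigr)+L\bigl(1+|y|_1+|z|\bigr)\dd(t,s;t',s')\,.
\]
\item With $y=y^1-y^2$ and $z=z^1-z^2$,
\[
2\bigl\langle G(t,s,y^1,z^1)-G(t,s,y^2,z^2),y\bigr\rangle\leq|z|^2-\delta\bigl(|y|_1^2+|z|^2\bigr)+L|y|^2\,.
\]
\item $|\xi(s)|_1\leq L(1+\|s\|_T)$, and for $(y,z)\in\HH_2\times\HH_1^m$,
\begin{align*}
|G(t,s,y,z)|&\leq L\bigl(1+\|s\|_t+|y|_2+|z|_1\bigr)\,,\\
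2\bigl(G(t,s,y,z),Ay\bigr)&\leq|z|_1^2-\delta\bigl(|y|_2^2+|z|_1^2\bigr)+L\bigl(1+\|s\|_t^2+|y|_1^2+|z|^2\bigr)\,.
\end{align*}
\end{enumerate}
\end{assumption}

Generic constants $C$ depend on the constants in the assumptions, on $T,m,k,S_0$, and on the Lipschitz constants of $\mu,\nu_i$ and their values at $0$. They do not depend on $h$, $\tau$ or $\dim\HH$.

\subsection{The backward equation --- conditional a priori bounds}

\begin{lemma}\label{energy}
Let $(y,z,\gamma)\in L^2_\F(\HH_1\times\HH^m\times\HH_{-1})$ satisfy $\mathrm dy=-\gamma\rd t+z\rd W$. Suppose that
\[
2\langle\gamma,y\rangle\leq|z|^2-\tfrac\delta2\bigl(|y|_1^2+|z|^2\bigr)+L|y|^2+\varrho
\]
with an integrable process $\varrho\geq0$. Then, for all $t\in[0,T]$,
\[
|y(t)|^2+\E_t\int_t^T\bigl(|y|_1^2+|z|^2\bigr)\rd r\leq C\,\E_t\Bigl[|y(T)|^2+\int_t^T\varrho\rd r\Bigr]\,.
\]
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{Lt}|y(t)|^2$. The It\^o correction cancels the term $|z|^2$ in the hypothesis.
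\end{proof}

We mostly use this lemma when $(y,z)=(y^1-y^2,z^1-z^2)$ and $\gamma=G(t,S,y^1,z^1)-G(t,S,y^2,z^2)+R$. By (A2), it then applies with $\varrho=2|R|_{-1}^2/\delta$.

\begin{lemma}\label{exist}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}[{\rm(i)}]
\item For every $\phi\in L^2_\F(\HH_{-1})$, equation \eqref{bsee} with $G+\phi$ in place of $G$ has a unique solution.
\item The solution of \eqref{bsee} is the limit in $L^2_\F(\HH_1\times\HH^m)$ of the $P_j\HH$-valued solutions $(Y_j,Z_j)$ for the data $(P_jG,P_j\xi)$, and
\begin{equation}\label{level0}
\E_t\int_t^T\bigl(1+|Y|_1^2+|Z|^2\bigr)\rd r\leq C\,\E_t\bigl[\Sigma^2\bigr]\,.
\end{equation}
\item If also {\rm(A3)} holds, then
\begin{equation}\label{level1}
\sup_{t}\E\bigl[|Y(t)|_1^4\bigr]+\E\int_0^T\bigl(|Y|_2^2+|Z|_1^2+|G(t,S,Y,Z)|^2\bigr)\rd t\leq C\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The drifts $G_\theta=\theta G-(1-\theta)Ay$, $\theta\in[0,1]$, satisfy (A1) and (A2) uniformly. For $\theta=0$ the equation is solved by an eigenvector expansion. Suppose that it is solvable for some $\theta$ and all $\phi$. Map $(y,z)$ to the solution for $G_\theta$ with the forcing $\phi+\epsilon\bigl(G(t,S,y,z)+Ay\bigr)$. By Lemma \ref{energy}, this map is a contraction for $0<\epsilon\leq\epsilon_0$, with $\epsilon_0$ independent of $\theta$. Its fixed point solves the equation for $\theta+\epsilon$, so finitely many steps reach $\theta=1$. Uniqueness follows from Lemma \ref{energy}.

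(ii) For \eqref{level0}, use Lemma \ref{energy} with $R=G(t,S,0,0)$. For the convergence, apply it to $(P_jY-Y_j,P_jZ-Z_j)$ with $R=G(t,S,Y,Z)-G(t,S,P_jY,P_jZ)$, which tends to $0$ in $L^2_\F(\HH_{-1})$. This also gives $Y_j(t)\to Y(t)$ in $L^2(\Omega;\HH)$ for every $t$.

(iii) By (A3), Lemma \ref{energy} applies to $(A^{1/2}Y_j,A^{1/2}Z_j)$ with $\varrho=L(1+\|S\|_t^2+|Z_j|^2)$. Together with \eqref{level0} for $(Y_j,Z_j)$, this gives
\[
|Y_j(t)|_1^2+\E_t\int_t^T\bigl(|Y_j|_2^2+|Z_j|_1^2\bigr)\rd r\leq C\,\E_t\bigl[\Sigma^2\bigr]\,.
\]
Now let $j\to\infty$, and use lower semicontinuity and the growth bound in (A3).
\end{proof}

Conditional bounds such as \eqref{level0} allow us to insert increasing weights, by the following form of Garsia's energy inequality.

\begin{lemma}\label{garsia}
Let $\varphi\geq0$ be progressively measurable, with $\E_t\int_t^T\varphi\rd r\leq\E_t[\zeta]$ for all $t$, where $\zeta\geq0$ is integrable. Let $\kappa\geq0$ be adapted, c\`adl\`ag and non-decreasing. Then $\E_t\int_t^T\kappa\varphi\rd r\leq\E_t[\kappa(T)\zeta]$.
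\end{lemma}

\begin{proof}
We have $\int_t^T\kappa\varphi=\kappa(t)\int_t^T\varphi+\int_{(t,T]}\bigl(\int_r^T\varphi\bigr)\rd\kappa(r)$. Under $\E_t$, the process $r\mapsto\int_r^T\varphi$ may be replaced by its optional projection, which is dominated by that of the constant process $\zeta$.
\end{proof}

\subsection{Smooth data --- the linearized equation and the Malliavin derivative}\label{smooth}

We call the data \emph{smooth} if the following holds. The space $\HH$ has finite dimension, and $\mu,\nu_i$ are smooth with bounded derivatives. The maps $\xi$ and $G(t,\cdot)$ are smooth functions of $(y,z)$ and of finitely many values of $s$, taken on a fixed grid (at time $T$, respectively $t$, in the Markovian case). The derivative $G_s$ is uniformly Lipschitz in $(y,z)$. Finally, (A2) holds, (A1) holds for $t=t'$, and $|G(t,0,0,0)|_{-1}\leq C$. Only these parts of (A1) were used above.

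\begin{lemma}\label{approx}
Under {\rm(A1)} and {\rm(A2)}, $Z$ is a limit in $L^2_\F(\HH^m)$ of the second solution components for smooth data with uniformly bounded constants.
\end{lemma}

\begin{proof}
By Lemma \ref{exist} (ii) we may assume $\dim\HH<\infty$. Let $\epsilon=T/j$, and mollify $\mu,\nu_i$ at scale $\epsilon$. In the path-dependent case, replace the argument $s$ of $G$ and $\xi$ by the step path through the values $s(i\epsilon)$. Then convolve the data with a smooth probability density in the finitely many values of $s$ and in $(y,z)$, supported where each of these values and $|y|_1+|z|$ have size at most $\epsilon$. Averaging preserves (A2), and it preserves the required part of (A1) up to a fixed factor.

Let $\widetilde S^\epsilon$ be the new diffusion, replaced by its step path in the path-dependent case. Along $(Y,Z)$, the old and new drifts differ in $\HH_{-1}$ by at most $C(1+|Y|_1+|Z|)(\epsilon+\|S-\widetilde S^\epsilon\|_t)$. The terminal values differ by at most $C(\epsilon+\|S-\widetilde S^\epsilon\|_T)$. By Lemmas \ref{energy} and \ref{garsia} and by \eqref{level0}, the squared distance of the solutions is at most $C\,\E[\Sigma^2(\epsilon+\|S-\widetilde S^\epsilon\|_T)^2]$, which tends to $0$.
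\end{proof}

Let the data be smooth, and let $c$ be an adapted c\`adl\`ag $\R^k$-valued process such that $\|c\|_T$ has all moments. We denote by $(y[c],z[c])$ the solution on $[0,T]$ of the linearized equation
\[
\mathrm dy=-\gamma[c]\rd t+z\rd W\,,\qquad\gamma[c]=G_yy+G_zz+G_sc\,,\qquad y(T)=\xi_sc\,,
\]
where all derivatives are evaluated along $(S,Y,Z)$. Put
\[
\varphi[c]=|y[c]|_1^2+|z[c]|^2+|\gamma[c]|_{-1}^2\,,\qquad\cN[c]^2=\E\Bigl[|\xi_sc|^2+\int_0^T|G_sc|_{-1}^2\rd t\Bigr]\,.
\]
Both are quadratic forms in $c$. The linear map $(y,z)\mapsto G_yy+G_zz$ inherits (A2). By (A1), $|\xi_sc|\leq C\|c\|_T$ and $|G_sc|_{-1}\leq C(1+|Y|_1+|Z|)\|c\|_t$. Hence Lemmas \ref{energy} and \ref{garsia} and the bound \eqref{level0} give
\begin{align}
\sup_t\E\bigl[|y[c](t)|^2\bigr]+\E\int_0^T\varphi[c]\rd t&\leq C\,\cN[c]^2\,,\qquad\cN[c]^2\leq C\,\E\bigl[\Sigma^2\|c\|_T^2\bigr]\,,\label{lin1}\\
|y[c](t)|^2+\E_t\int_t^T\varphi[c]\rd r&\leq C\,\E_t\bigl[\Sigma^2\|c\|_T^2\bigr]\,.\label{lin2}
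\end{align}

Let $\Gamma$ be the derivative of the flow of $S$ with respect to $S_0$. Fix $i\in\{1,\dots,m\}$, and put
\[
\beta(\theta)=\Gamma(\theta)^{-1}\nu_i\bigl(S(\theta)\bigr)\,,\qquad c_\theta(t)=\Gamma(t)\beta(\theta)\mathbf 1_{\{t\geq\theta\}}\,.
\]
Then $c_\theta$ is the Malliavin derivative $D^i_\theta S$. Since $\Gamma$ and $\Gamma^{-1}$ solve linear equations with bounded coefficients, we have for every $q<\infty$
\begin{equation}\label{flow}
\E\bigl[\|\Gamma\|_T^q+\|\beta\|_T^q\bigr]\leq C_q\,,\qquad\E\bigl[|\beta(\theta)-\beta(\theta')|^4\bigr]\leq C|\theta-\theta'|^2\,.
\end{equation}
For smooth data, \eqref{bsee} is a finite-dimensional BSDE to which the following result applies.

\begin{lemma}[\cite{EPQ97}, Proposition 5.3]\label{mall}
For smooth data, $y[c_\theta](t)$ is a version of $D^i_\theta Y(t)$ for $t\geq\theta$, and $Z_i(t)=y[c_t](t)$ almost surely for almost every $t$.
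\end{lemma}

\section{Strong rates of convergence for a space-time discretization of equation \eqref{bsee}}\label{abstract}

We first bound the temporal increments of $(Y,Z)$ in Subsection \ref{incr}. These bounds control the consistency error of the scheme in Subsection \ref{schemesec}.

\subsection{Dimension-free bounds for temporal increments of the solution}\label{incr}

\begin{lemma}\label{trace}
Let $r\in\{0,1\}$, and let $(y,z,\gamma)\in L^2_\F(\HH_{r+1}\times\HH_r^m\times\HH_{r-1})$ satisfy $\mathrm dy=-\gamma\rd t+z\rd W$. Then, for every $n$,
\[
\E\int_{I_n}|y(t)-y(t_n)|_r^2\rd t\leq6\tau\,\E\int_{I_n}\bigl(|y|_{r+1}^2+|z|_r^2+|\gamma|_{r-1}^2\bigr)\rd t\,.
\]
\end{lemma}

\begin{proof}
It suffices to treat $r=0$ and a single eigenvector of $A$, with eigenvalue $\omega$. All integrals below are over $I_n$. If $\omega\tau\leq1$, then
\[
\E|y(t)-y(t_n)|^2\leq2\omega^{-1}\E\int\gamma^2+2\,\E\int|z|^2\,,
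\]
and we integrate in $t$. If $\omega\tau>1$, It\^o's formula gives $\E y(t_n)^2\leq\E y(t)^2+2\,\E\int|y\gamma|$ for $t\in I_n$. Therefore
\[
\E\int|y-y(t_n)|^2\leq4\,\E\int y^2+4\tau\,\E\int|y\gamma|\leq6\tau\,\E\int\bigl(\omega y^2+\omega^{-1}\gamma^2\bigr)\,.\qedhere
\]
\end{proof}

Let $\overline Z^n=\tau^{-1}\E_{t_n}\int_{I_n}Z\rd t$. This is the best approximation of $Z$ in $L^2(\Omega\times I_n;\HH^m)$ by an $\mathcal F_{t_n}$-measurable random variable. The next result does not use (A3).

\begin{theorem}\label{zreg}
Assume {\rm(A1)} and {\rm(A2)}. Then $\E[|Z(t)|^4]\leq C$ for almost every $t$, and
\begin{equation}\label{zincr}
\sum_{n=0}^{N-1}\E\int_{I_n}|Z(t)-\overline Z^n|^2\rd t\leq C\tau\ell_\tau^2\,.
\end{equation}
\end{theorem}

\begin{proof}
Both assertions are preserved under limits in $L^2_\F(\HH^m)$. By Lemma \ref{approx}, we may therefore assume that the data are smooth. We fix a component $i$. The bound on the fourth moment follows from Lemma \ref{mall}, \eqref{lin2} and \eqref{flow}. We prove \eqref{zincr} in four steps.

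\medskip\noindent{\bf Step 1.} We claim that for all $0\leq\theta_1\leq\theta_1'\leq\theta_2\leq\theta_2'\leq\dots\leq T$,
\begin{equation}\label{qv}
\sum_j\cN\bigl[c_{\theta_j'}-c_{\theta_j}\bigr]^2\leq C\,.
\end{equation}
The individual differences are not small in the supremum norm, but their large parts have disjoint supports. With $\beta_j=\beta(\theta_j')-\beta(\theta_j)$,
\[
\bigl(c_{\theta_j'}-c_{\theta_j}\bigr)(t)=\Gamma(t)\Bigl(\beta_j\mathbf 1_{\{t\geq\theta_j'\}}-\beta(\theta_j)\mathbf 1_{\{\theta_j\leq t<\theta_j'\}}\Bigr)\,.
\]
For signs $\varepsilon_j=\pm1$, the process $c^\varepsilon=\sum_j\varepsilon_j(c_{\theta_j'}-c_{\theta_j})$ is adapted and satisfies
\[
\|c^\varepsilon\|_T\leq\|\Gamma\|_T\Bigl(\|\beta\|_T+\max_l\Bigl|\sum_{j\leq l}\varepsilon_j\beta_j\Bigr|\Bigr)\,.
\]
Since $\cN^2$ is a quadratic form, the left-hand side of \eqref{qv} is the average of $\cN[c^\varepsilon]^2$ over all choices of signs. By \eqref{lin1}, and Doob's inequality with respect to the signs, it is at most
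\[
C\,\E\Bigl[\Sigma^2\|\Gamma\|_T^2\Bigl(\|\beta\|_T^2+\sum_j|\beta_j|^2\Bigr)\Bigr]\,.
\]
By \eqref{flow}, the norm of $\sum_j|\beta_j|^2$ in $L^2(\Omega)$ is at most $C\sum_j(\theta_j'-\theta_j)\leq CT$. The Cauchy--Schwarz inequality now proves \eqref{qv}.

\medskip\noindent{\bf Step 2.} For almost every $t\in I_n$, Lemma \ref{mall} gives
\[
Z_i(t)-y[c_{t_n}](t_n)=y[c_t-c_{t_n}](t)+\bigl(y[c_{t_n}](t)-y[c_{t_n}](t_n)\bigr)\,.
\]
By \eqref{lin1} and \eqref{qv}, the first term on the right satisfies
\[
\sum_n\int_{I_n}\E\bigl|y[c_t-c_{t_n}](t)\bigr|^2\rd t\leq C\int_0^\tau\sum_n\cN\bigl[c_{t_n+r}-c_{t_n}\bigr]^2\rd r\leq C\tau\,.
\]
To the second term we apply Lemma \ref{trace} with $r=0$. As $y[c_{t_n}](t_n)$ is $\mathcal F_{t_n}$-measurable, we obtain
\[
\sum_n\E\int_{I_n}|Z_i-\overline Z_i^n|^2\rd t\leq C\tau(1+\Theta)\,,\qquad\Theta=\sum_n\E\int_{I_n}\varphi[c_{t_n}]\rd t\,.
\]
It remains to show that $\Theta\leq C\ell_\tau^2$.

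\medskip\noindent{\bf Step 3.} Consider the path-dependent case. Let $J\geq0$ be minimal with $2^J\geq N$. For $0\leq n<N$ and $0\leq j\leq J$, put $\theta(n,j)=2^j\lfloor n/2^j\rfloor\tau$. Then $\theta(n,0)=t_n$ and $\theta(n,J)=0$, so that
\[
c_{t_n}=c_0+\sum_{j=0}^{J-1}\bigl(c_{\theta(n,j)}-c_{\theta(n,j+1)}\bigr)\,.
\]
Fix $j$. The $j$-th difference either vanishes or equals $c^{j,l}:=c_{(2l+1)2^j\tau}-c_{2l2^j\tau}$ for some $l$. The parameter intervals that belong to different $l$ do not overlap. We group the indices $n$ according to $l$ and use that the $I_n$ are disjoint. By \eqref{lin1} and \eqref{qv},
\[
\sum_n\E\int_{I_n}\varphi\bigl[c_{\theta(n,j)}-c_{\theta(n,j+1)}\bigr]\rd t\leq\sum_l\E\int_0^T\varphi[c^{j,l}]\rd t\leq C\sum_l\cN[c^{j,l}]^2\leq C\,.
\]
Also $\E\int_0^T\varphi[c_0]\rd t\leq C$. The triangle inequality gives $\Theta^{1/2}\leq C(1+J)\leq C\ell_\tau$.

\medskip\noindent{\bf Step 4.} In the Markovian case, $G_sc$ at time $t$ involves only $c(t)$, and $\xi_sc$ involves only $c(T)$. Let $\Gamma_1,\dots,\Gamma_k$ be the columns of $\Gamma$. Since $\beta(t_n)$ is $\mathcal F_{t_n}$-measurable, uniqueness for the linearized equation shows that on $[t_n,T]$ its solution for $c_{t_n}$ is the linear combination of its solutions for the $\Gamma_l$, with the components of $\beta(t_n)$ as coefficients. By Lemma \ref{garsia}, \eqref{lin2} and \eqref{flow},
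\[
\Theta\leq\E\int_0^T\|\beta\|_t^2\sum_{l=1}^k\varphi[\Gamma_l]\rd t\leq C\,\E\bigl[\|\beta\|_T^2\Sigma^2\|\Gamma\|_T^2\bigr]\leq C\,.\qedhere
\]
\end{proof}

\subsection{A time-implicit Galerkin scheme and its error}\label{schemesec}

Let $\V_h\subset\HH_1$ be finite-dimensional, and let $\Pi_h$ be the $\HH$-orthogonal projection onto $\V_h$. We assume that
\begin{equation}\label{proj}
|v-\Pi_hv|\leq Ch|v|_1\,,\qquad|v-\Pi_hv|_1\leq Ch|v|_2\,,\qquad|\Pi_hv|_1\leq C|v|_1\,.
\end{equation}
Put $G_n=G(t_n,S^\tau,\cdot,\cdot)$ and $Y^N=\Pi_h\xi(S^\tau)$. For $n=N-1,\dots,0$, the scheme determines $\mathcal F_{t_n}$-measurable $(Y^n,Z^n)$ with values in $\V_h\times\V_h^m$ by
\begin{equation}\label{scheme}
\left\{\begin{aligned}
&Z^n=\tau^{-1}\E_{t_n}\bigl[Y^{n+1}\Delta_{n+1}W\bigr]\,,\\
&\bigl(Y^n-\E_{t_n}[Y^{n+1}],v\bigr)=\tau\bigl\langle G_n(Y^n,Z^n),v\bigr\rangle\qquad\forall\,v\in\V_h\,.
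\end{aligned}\right.
\end{equation}
For the heat equation this is the scheme of \cite{PW21}. If $L\tau\leq\frac12$, the second line is a Lipschitz, strongly monotone equation for $Y^n$, by (A1) and (A2). It thus has a unique solution, which is measurable and square integrable.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}, \eqref{proj}, and $L\tau\leq\frac12$. Then
\[
\max_{0\leq n\leq N}\E\bigl[|Y(t_n)-Y^n|^2\bigr]+\sum_{n=0}^{N-1}\E\int_{I_n}\Bigl(|Y(t)-Y^n|_1^2+|Z(t)-Z^n|^2\Bigr)\rd t\leq C\bigl(h^2+\tau\ell_\tau^2\bigr)\,.
\]
\end{theorem}

\begin{proof}
Put $\gamma(t)=G(t,S,Y(t),Z(t))$, and define
\[
\widehat Y^n=\Pi_hY(t_n)\,,\qquad\widehat Z^n=\tau^{-1}\E_{t_n}\bigl[\widehat Y^{n+1}\Delta_{n+1}W\bigr]\,.
\]
We use twice Bessel's inequality for the conditionally orthonormal variables $1$ and $\tau^{-1/2}\Delta_{n+1}W_i$. For $\eta\in L^2(\Omega;\HH)$ it reads
\begin{equation}\label{bessel}
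\bigl|\E_{t_n}[\eta]\bigr|^2+\tau^{-1}\bigl|\E_{t_n}[\eta\,\Delta_{n+1}W]\bigr|^2\leq\E_{t_n}\bigl[|\eta|^2\bigr]\,.
\end{equation}

\medskip\noindent{\bf Step 1.} We show that
\begin{equation}\label{interp}
\sum_n\E\int_{I_n}\bigl(|Y-\widehat Y^n|_1^2+|Z-\widehat Z^n|^2\bigr)\rd t\leq C\bigl(h^2+\tau\ell_\tau^2\bigr)\,.
\end{equation}
By \eqref{proj}, $|Y(t)-\widehat Y^n|_1\leq Ch|Y(t)|_2+C|Y(t)-Y(t_n)|_1$. The claim for $Y$ thus follows from \eqref{level1} and Lemma \ref{trace} with $r=1$. For $Z$, equation \eqref{bsee} gives
\[
\widehat Z^n=\Pi_h\overline Z^n-\tau^{-1}\Pi_h\E_{t_n}\Bigl[\Delta_{n+1}W\int_{I_n}\gamma\rd t\Bigr]\,.
\]
By \eqref{bessel}, $\tau\,\E|\widehat Z^n-\Pi_h\overline Z^n|^2\leq\tau\,\E\int_{I_n}|\gamma|^2\rd t$. Moreover, $|Z-\Pi_h\overline Z^n|\leq Ch|Z|_1+|Z-\overline Z^n|$. Now \eqref{level1} and Theorem \ref{zreg} yield \eqref{interp}.

\medskip\noindent{\bf Step 2.} Define the residual
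\[
R^n=\tau^{-1}\E_{t_n}\int_{I_n}\bigl(\gamma(t)-G_n(\widehat Y^n,\widehat Z^n)\bigr)\rd t\,.
\]
By Jensen's inequality and (A1),
\[
\tau\,\E|R^n|_{-1}^2\leq C\,\E\int_{I_n}\Bigl(|Y-\widehat Y^n|_1^2+|Z-\widehat Z^n|^2+\bigl(1+|Y|_1^2+|Z|^2\bigr)\dd_t^2\Bigr)\rd t\,.
\]
For the last term we use the Cauchy--Schwarz inequality, \eqref{euler}, and the fourth moments from \eqref{level1} and Theorem \ref{zreg}. Together with \eqref{interp}, this gives
\begin{equation}\label{resid}
\tau\sum_n\E|R^n|_{-1}^2\leq C\bigl(h^2+\tau\ell_\tau^2\bigr)\,.
\end{equation}

\medskip\noindent{\bf Step 3.} Let $e^n=\widehat Y^n-Y^n$ and $\zeta^n=\widehat Z^n-Z^n=\tau^{-1}\E_{t_n}[e^{n+1}\Delta_{n+1}W]$. By \eqref{bsee} and \eqref{scheme},
\[
\bigl(e^n-\E_{t_n}[e^{n+1}],v\bigr)=\tau\bigl\langle G_n(\widehat Y^n,\widehat Z^n)-G_n(Y^n,Z^n)+R^n,v\bigr\rangle\qquad\forall\,v\in\V_h\,.
\]
We choose $v=e^n$. By (A2) and Young's inequality,
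\[
(1-L\tau)|e^n|^2+\tfrac\delta2\tau\bigl(|e^n|_1^2+|\zeta^n|^2\bigr)\leq\bigl|\E_{t_n}[e^{n+1}]\bigr|^2+\tau|\zeta^n|^2+\tfrac2\delta\tau|R^n|_{-1}^2\,.
\]
By \eqref{bessel}, the first two terms on the right are together at most $\E_{t_n}[|e^{n+1}|^2]$. No constant is lost here, which is why the drift may depend on $Z$ at the highest order. We take expectations and apply the discrete Gronwall inequality. Since $\E|e^N|^2\leq L^2\E[\dd_T^2]$, the bounds \eqref{euler} and \eqref{resid} give
\[
\max_n\E|e^n|^2+\tau\sum_n\E\bigl[|e^n|_1^2+|\zeta^n|^2\bigr]\leq C\bigl(h^2+\tau\ell_\tau^2\bigr)\,.
\]
The theorem follows from this estimate, \eqref{interp}, and $|Y(t_n)-\widehat Y^n|\leq Ch|Y(t_n)|_1$.
\end{proof}

\section{Strong rates of convergence for a space-time discretization of nonlinear BSPDEs}\label{pde}

We now derive (A1)--(A3) from pointwise conditions on the coefficients. On $\T^d$ we use the normalized Lebesgue measure, and $\|\cdot\|$ is the norm of $L^2$. A function $\Phi(t,x,s,U)$, with $U$ in a Euclidean space or absent, is called \emph{admissible} if, for some $L_0$, we have $|\Phi(0,x,0,0)|\leq L_0$ and
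\[
|\Phi(t,x,s,U)-\Phi(t',x',s',U')|\leq L_0|U-U'|+L_0(1+|U|)\bigl(\dd(t,s;t',s')+|x-x'|\bigr)\,.
\]
On the torus, the conditions on $G$ in (A3) follow from the other assumptions. Let $\mathsf T_\eta$ denote translation by $\eta\in\R^d$.

\begin{lemma}\label{shift}
Let $A=K-\Delta$ on $\T^d$ with $K\geq1$, and let the scalar product of $\HH$ be $(v,w)_{L^2}$ or $(A^{1/2}v,A^{1/2}w)_{L^2}$. Assume {\rm(A1)}, {\rm(A2)}, and
\begin{equation}\label{transl}
|\mathsf T_\eta G(t,s,y,z)-G(t,s,\mathsf T_\eta y,\mathsf T_\eta z)|_{-1}\leq C|\eta|\bigl(1+|y|_1+|z|\bigr)\,.
\end{equation}
Then $G$ satisfies the conditions in {\rm(A3)}, with modified constants.
\end{lemma}

\begin{proof}
Let $(y,z)\in\HH_2\times\HH_1^m$ and $g=G(t,s,y,z)$. Note that $|v|_{r+1}^2=K|v|_r^2+\sum_j|\partial_jv|_r^2$. By (A1) and \eqref{transl}, $|\mathsf T_\eta g-g|_{-1}\leq C|\eta|(1+|y|_2+|z|_1)$. This gives $g\in\HH$ and the growth bound.

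Next apply (A2) to $(\mathsf T_\eta y,\mathsf T_\eta z)$ and $(y,z)$, with $\eta$ in the $j$-th coordinate direction. We use \eqref{transl} and Young's inequality, divide by $|\eta|^2$, and let $\eta\to0$. The result is
\[
2\langle\partial_jg,\partial_jy\rangle\leq|\partial_jz|^2-\t\frac{}{}\!\tfrac\delta2\bigl(|\partial_jy|_1^2+|\partial_jz|^2\bigr)+C\bigl(1+|y|_1^2+|z|^2\bigr)\,.
\]
Similarly, (A2) for $(y,z)$ and $(0,0)$ gives
\[
2\langle g,y\rangle\leq|z|^2-\tfrac\delta2\bigl(|y|_1^2+|z|^2\bigr)+C\bigl(1+\|s\|_t^2+|y|^2\bigr)\,.
\]
Since $(g,Ay)=K\langle g,y\rangle+\sum_j\langle\partial_jg,\partial_jy\rangle$, the lemma follows.
\end{proof}

\subsection{Semilinear equations with $\nabla Z$ in the drift --- piecewise affine elements}

Let $\HH=L^2(D)$ and $A=1-\Delta$, and consider
\begin{equation}\label{semieq}
G(t,s,y,z)=\dv\bigl(a(t,\cdot,s)\nabla y+\sigma(t,\cdot,s)z\bigr)+f(t,\cdot,s,y,\nabla y,z)\,.
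\end{equation}
Here $a$ is symmetric and $\sigma$ is $\R^{d\times m}$-valued. Let $\V_h$ be the space of continuous, piecewise affine functions in $\HH_1$ on a quasi-uniform triangulation of $D$ with mesh size $h$.

\begin{theorem}\label{semi}
Let $a,\sigma,f$ be admissible, with $a,\sigma$ bounded. Suppose that for some $\delta_0>0$ either
\begin{enumerate}[{\rm(i)}]
\item $D=\T^d$ and $2a-\sigma\sigma^\top\geq\delta_0\,\mathrm{Id}$, or
\item $D\subset\R^d$ is a bounded convex polyhedron with homogeneous Dirichlet conditions, $a=\mathrm{Id}$, and $|\sigma|^2\leq2-\delta_0$.
\end{enumerate}
Let $\xi$ be $\HH_1$-valued, with $\|\xi(s)\|_{H^1}\leq L_0(1+\|s\|_T)$ and $\|\xi(s)-\xi(s')\|\leq L_0\,\dd(T,s;T,s')$. Then there is $\tau_0>0$, independent of $h$, such that for $\tau\leq\tau_0$ the scheme \eqref{scheme} for \eqref{semieq} satisfies
\[
\max_n\E\bigl[\|Y(t_n)-Y^n\|^2\bigr]+\sum_n\E\int_{I_n}\Bigl(\|Y-Y^n\|_{H^1}^2+\|Z-Z^n\|^2\Bigr)\rd t\leq C\bigl(h^2+\tau\ell_\tau^2\bigr)\,.
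\]
\end{theorem}

\begin{proof}
The estimates \eqref{proj} are standard \cite{BS08}, and (A1) follows from admissibility. In both cases $2a-\sigma\sigma^\top\geq\delta_0\,\mathrm{Id}$. Hence, for $p\in\R^d$, $z\in\R^m$ and small $\epsilon>0$,
\[
-2ap\cdot p-2z\cdot\sigma^\top p\leq(1-\epsilon)|z|^2+\frac{|\sigma^\top p|^2}{1-\epsilon}-2ap\cdot p\leq(1-\epsilon)|z|^2-\frac{\delta_0}{2}|p|^2\,.
\]
This gives (A2), after Young's inequality has been applied to the term with $f$. In case (i), admissibility implies \eqref{transl}, so (A3) follows from Lemma \ref{shift}.

In case (ii), $\HH_2=H^2\cap H_0^1$. For $(y,z)\in\HH_2\times\HH_1^m$ we have $G=\Delta y+\sigma:\nabla z+g_0$, where $\|g_0\|\leq C(1+\|s\|_t+\|y\|_{H^1}+\|z\|)$. For small $\epsilon>0$,
\[
-2(\Delta y+\sigma:\nabla z,\Delta y)_{L^2}\leq-2\|\Delta y\|^2+2\sqrt{2-\delta_0}\,\|\nabla z\|\|\Delta y\|\leq(1-\epsilon)\|\nabla z\|^2-\epsilon\|\Delta y\|^2\,.
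\]
The remaining terms in $2(G,y-\Delta y)_{L^2}$ are absorbed by Young's inequality, which proves (A3). Now apply Theorem \ref{main}.
\end{proof}

\subsection{The fully nonlinear equation \eqref{bspde} --- $C^1$-elements}

For \eqref{bspde} we move the Gelfand triple up by one derivative. Let $A=K-\Delta$, and let $\HH=H^1(\T^d)$ carry the scalar product $K(v,w)_{L^2}+(\nabla v,\nabla w)_{L^2}$. Then $\HH_r=H^{r+1}(\T^d)$. In particular $\HH_{-1}=L^2$, with $\langle g,v\rangle=(g,Kv-\Delta v)_{L^2}$. We put
\[
G(t,s,y,z)=F(t,\cdot,s,y,\nabla y,\nabla^2y,z,\nabla z)\,.
\]
Let $\V_h\subset H^2(\T^d)$ be a space of piecewise polynomials of fixed degree on a quasi-uniform mesh with $h\leq1$. We require that every $v\in H^r$, $r\in\{2,3\}$, has an approximation $v_h\in\V_h$ with
\[
\|v-v_h\|_{H^1}+h\|v-v_h\|_{H^2}\leq Ch^{r-1}\|v\|_{H^r}\,.
\]
Quadratic tensor-product splines are an example. Together with the inverse inequality, this requirement implies \eqref{proj}. The second line of \eqref{scheme} now reads
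\begin{equation}\label{fullscheme}
\Bigl(Y^n-\E_{t_n}[Y^{n+1}]-\tau F\bigl(t_n,\cdot,S^\tau,Y^n,\nabla Y^n,\nabla^2Y^n,Z^n,\nabla Z^n\bigr),\,Kv-\Delta v\Bigr)_{L^2}=0
\end{equation}
for all $v\in\V_h$.

The left-hand side of \eqref{cordes} is concave in $(a,\sigma)$. For a Bellman or Isaacs operator, that is, an infimum or an inf-sup of affine expressions as in \eqref{ham}, it is therefore enough to check \eqref{cordes} for each value of the controls, with the same $\lambda$ and $\delta_0$.

\begin{theorem}\label{full}
Let $F$ be admissible. Suppose that, for all values of the other arguments, $(\partial_MF,\partial_QF)$ satisfies \eqref{cordes} for almost every $(M,Q)$, with fixed $\lambda,\delta_0>0$. Let
\begin{equation}\label{terminal}
\|\xi(s)\|_{H^2}\leq L_0(1+\|s\|_T)\,,\qquad\|\xi(s)-\xi(s')\|_{H^1}\leq L_0\,\dd(T,s;T,s')\,.
\end{equation}
Fix $K$ sufficiently large in terms of $L_0,\lambda,\delta_0,d,m$. Then {\rm(A1)--(A3)} hold. Equation \eqref{bspde} has a unique solution in $L^2_\F(H^2\times(H^1)^m)$, and it belongs to $L^2_\F(H^3\times(H^2)^m)$. Moreover, there is $\tau_0>0$, independent of $h$, such that for $\tau\leq\tau_0$
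\[
\max_n\E\bigl[\|Y(t_n)-Y^n\|_{H^1}^2\bigr]+\sum_n\E\int_{I_n}\Bigl(\|Y-Y^n\|_{H^2}^2+\|Z-Z^n\|_{H^1}^2\Bigr)\rd t\leq C\bigl(h^2+\tau\ell_\tau^2\bigr)\,.
\]
\end{theorem}

\begin{proof}
Admissibility and \eqref{terminal} give (A1), \eqref{transl}, and the condition on $\xi$ in (A3). By Lemmas \ref{shift} and \ref{exist} and Theorem \ref{main}, only (A2) remains to be shown.

\medskip\noindent{\bf Step 1.} Let $(a,\sigma)$ satisfy \eqref{cordes} and $|(a,\sigma)|\leq L_0$. For a symmetric matrix $M$, put $\mathfrak t=\tr M$, and let $M^\circ,a^\circ$ be the trace-free parts of $M,a$. Since $|M|^2=|M^\circ|^2+\mathfrak t^2/d$, completing squares gives
\begin{align*}
&2(a:M+\sigma:Q)\,\mathfrak t+|Q|^2+\lambda\bigl(|M|^2-\mathfrak t^2\bigr)\\
&\qquad=|Q+\mathfrak t\sigma|^2+\lambda\Bigl|M^\circ+\frac{\mathfrak t}{\lambda}a^\circ\Bigr|^2+\mathfrak t^2\Bigl(\frac2d\tr a-|\sigma|^2-\frac{|a^\circ|^2}{\lambda}-\frac{d-1}{d}\lambda\Bigr)\,.
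\end{align*}
The last term controls $\mathfrak t^2$, and the first two then control $Q$ and $M^\circ$. So there is $\delta_1\in(0,1]$ with
\begin{equation}\label{pointwise}
-2(a:M+\sigma:Q)\tr M\leq|Q|^2-\delta_1\bigl(|M|^2+|Q|^2\bigr)+\lambda\bigl(|M|^2-(\tr M)^2\bigr)\,.
\end{equation}

\medskip\noindent{\bf Step 2.} In the notation of (A2), let $g=G(t,s,y^1,z^1)-G(t,s,y^2,z^2)$. Split $g=g_1+g_2$, where $g_1$ is the increment of $F$ in the arguments $(M,Q)$ alone. Then $\|g_2\|\leq C(\|y\|_{H^1}+\|z\|)$. By the mean value theorem for Lipschitz functions, at each point
\[
g_1=a:\nabla^2y+\sigma:\nabla z
\]
for some $(a,\sigma)$ in the closed convex hull of the derivatives of $F$. This pair satisfies \eqref{cordes} by concavity. We integrate \eqref{pointwise} and use that $\|\nabla^2y\|=\|\Delta y\|$ on the torus. With Young's inequality for $g_2$, we find
\[
-2(g,\Delta y)_{L^2}\leq(1-\delta_1)\|\nabla z\|^2-\frac{\delta_1}{2}\|\Delta y\|^2+C_1\bigl(\|y\|_{H^1}^2+\|z\|^2\bigr)\,,
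\]
where $C_1$ does not depend on $K$. Fix $K\geq\max\{1,2C_1\}$. Since $\|g\|\leq C(\|y\|_{H^2}+\|z\|_{H^1})$,
\[
2K(g,y)_{L^2}\leq\frac{\delta_1}{4}\bigl(\|\Delta y\|^2+\|\nabla z\|^2\bigr)+\frac K4\|z\|^2+C\|y\|_{H^1}^2\,.
\]
Adding the two estimates gives
\[
2\langle g,y\rangle\leq\Bigl(1-\frac{3\delta_1}{4}\Bigr)\|\nabla z\|^2+\frac34K\|z\|^2-\frac{\delta_1}{4}\|\Delta y\|^2+C\|y\|_{H^1}^2\,.
\]
As $|z|^2=\|\nabla z\|^2+K\|z\|^2$, this is (A2).
\end{proof}

\begin{remark}
The powers of $h$ and $\tau$ in Theorem \ref{full} cannot be improved in general. Let $d=m=1$, $S=W$, $F=M$ and $\xi(s)=s(T)\sin x$ on $\R/2\pi\mathbb Z$. Then $Y(t,x)=e^{t-T}W(t)\sin x$. For every $\mathcal F_{t_n}$-measurable $Y^n$ we have $\E\|Y(t)-Y^n\|^2\geq c(t-t_n)$ on $I_n$. If $Y^n$ is a quadratic spline, then $\partial_x^2Y^n$ is piecewise constant, so that $\E\|Y(t)-Y^n\|_{H^2}^2\geq cth^2$. The left-hand side in Theorem \ref{full} is thus at least $c(h^2+\tau)$.
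\end{remark}

\section{A piecewise constant feedback to solve problem SOC}\label{feedback}

Let $d=1$, let $\overline W$ be scalar, and let $X_0$ be deterministic. Controls take values in a compact metric space and are progressively measurable for the filtration of $(W,\overline W)$. We assume that $b,\sigma,\bar\sigma,f$ are periodic in $x$, bounded, continuous in $u$, and admissible uniformly in $u$. We also assume that $\bar\sigma^2\geq\delta_0>0$ and that $\xi$ satisfies \eqref{terminal}. Then \eqref{state} has a unique strong solution for every control. Since $2a-|\sigma|^2=\bar\sigma^2$, Theorem \ref{full} applies to \eqref{ham}. We abbreviate
\[
U=(\partial_xY,\partial_x^2Y,\partial_xZ)\,,\qquad U^n=(\partial_xY^n,\partial_x^2Y^n,\partial_xZ^n)\,,
\]
where $U^n$ is taken right-continuous in $x$.

The discrete control $u^{h\tau}$ is defined forward in time. On $I_n$ it is constant and equal to a measurably selected minimizer of
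\begin{equation}\label{policy}
u\mapsto\cH^u\bigl(t_n,X(t_n),S^\tau,U^n(X(t_n))\bigr)\,.
\end{equation}
Equation \eqref{state} then determines $X$ up to time $t_{n+1}$.

Theorem \ref{full} controls $U-U^n$ in $L^2$, whereas the cost involves this difference along the controlled path. The following estimate connects the two. Its proof adapts a classical argument of Krylov \cite{Krylov80} to random test functions. Recall that $\F$ is the filtration of $W$ alone.

\begin{lemma}\label{krylov}
For every control, every $X_0$, and every $\phi\in L^2_\F(L^2(\T))$,
\[
\E\int_0^T\bigl|\phi\bigl(t,X(t)\bigr)\bigr|\rd t\leq C\|\phi\|_{L^2_\F(L^2)}\,.
\]
\end{lemma}

\begin{proof}
Let $(y,z,\gamma)\in L^2_\F(H^2\times(H^1)^m\times L^2)$ satisfy $\mathrm dy=-\gamma\rd t+z\rd W$. A superscript $(j)$ denotes convolution in $x$ with the Fej\'er kernel of order $j$. As $y^{(j)}$ is a trigonometric polynomial, It\^o's product rule gives
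\begin{equation}\label{wentzell}
\begin{aligned}
&\E\bigl[y^{(j)}(T,X(T))\bigr]-y^{(j)}(0,X_0)\\
&\qquad=\E\int_0^T\Bigl(a\,\partial_x^2y^{(j)}+\sigma\cdot\partial_xz^{(j)}+b\,\partial_xy^{(j)}-\gamma^{(j)}\Bigr)\bigl(t,X(t)\bigr)\rd t\,,
\end{aligned}
\end{equation}
where the coefficients are evaluated at $(t,X(t),S,u(t))$.

Let $F^+(p,M,Q)$ be the supremum of $aM+\sigma\cdot Q+bp$ over all values of $(t,x,s,u)$. This function is convex, admissible, and satisfies \eqref{cordes}. Suppose first that $\phi\geq0$ is bounded and continuous in $x$. By Lemma \ref{exist} (i), there is a solution $(y,z)$ with
\[
\gamma=F^+(\partial_xy,\partial_x^2y,\partial_xz)+\phi\,,\qquad y(T)=0\,.
\]
By Lemma \ref{energy} and the embedding $H^1(\T)\subset L^\infty(\T)$, we have $\|y(0)\|_{L^\infty}\leq C\|\phi\|_{L^2_\F(L^2)}$. The Fej\'er kernel is a probability density, so Jensen's inequality gives
\[
\gamma^{(j)}\geq F^+\bigl(\partial_xy^{(j)},\partial_x^2y^{(j)},\partial_xz^{(j)}\bigr)+\phi^{(j)}\,.
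\]
Hence \eqref{wentzell} implies $\E\int_0^T\phi^{(j)}(t,X(t))\rd t\leq\|y(0)\|_{L^\infty}$. Letting $j\to\infty$ proves the claim for such $\phi$.

Finally, $\phi\mapsto\E\int_0^T\phi(t,X(t))\rd t$ defines a finite measure $\Lambda$ on the product of the progressive $\sigma$-field of $\F$ and the Borel sets of $\T$. Bounded functions that are continuous in $x$ are dense in $L^2(\Lambda+\mathbb P\otimes\mathrm dt\otimes\mathrm dx)$. The estimate therefore extends to all bounded measurable $\phi$, and by monotone convergence to the general case.
\end{proof}

\begin{theorem}\label{control}
Under the assumptions of this section, $\inf_u\mathcal J(u)=Y(0,X_0)$. For $\tau\leq\tau_0$ the following holds, with $C$ independent of $X_0$.
\begin{enumerate}[{\rm(i)}]
\item For all $h$, we have $\bigl|Y^0(X_0)-\inf_u\mathcal J(u)\bigr|\leq C\bigl(h+\tau^{1/2}\ell_\tau\bigr)$.
\item If $h^2\geq\tau(1+\log N)$, then $0\leq\mathcal J(u^{h\tau})-\inf_u\mathcal J(u)\leq C\bigl(h+\tau^{1/2}\ell_\tau\bigr)$.
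\end{enumerate}
In particular, if $h^2$ is also at most a fixed multiple of $\tau(1+\log N)$, then $u^{h\tau}$ is optimal up to $C\tau^{1/2}(1+\log N)$.
\end{theorem}

\begin{proof}
{\bf Step 1.} Apply \eqref{wentzell} to the solution $(Y,Z)$ of \eqref{bspde}, and let $j\to\infty$. The right-hand side converges by Lemma \ref{krylov}, and the left-hand side by the embedding $H^1\subset L^\infty$. For every control $u$ we obtain
\begin{equation}\label{gap}
\mathcal J(u)-Y(0,X_0)=\E\int_0^T\bigl(\cH^{u(t)}-F\bigr)\bigl(t,X(t),S,U(t,X(t))\bigr)\rd t\geq0\,.
\end{equation}

\medskip\noindent{\bf Step 2.} Let $u=u^{h\tau}$ and $h^2\geq\tau(1+\log N)$. For $t\in I_n$, consider the event
\[
B_t=\bigl\{|X(t)-X(t_n)|>K_0h\bigr\}\,.
\]
The coefficients in \eqref{state} are bounded. By the exponential martingale inequality, we can therefore fix $K_0$ such that $\mathbb P(B_t)\leq2N^{-2}$. The integrand in \eqref{gap} is at most
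\[
C\bigl(1+\|U(t)\|_{L^\infty}\bigr)\leq C\bigl(1+\|Y(t)\|_{H^3}+\|Z(t)\|_{H^2}\bigr)\,.
\]
By \eqref{level1} and the Cauchy--Schwarz inequality, the events $B_t$ contribute at most $C\tau$ to \eqref{gap}.

\medskip\noindent{\bf Step 3.} For $t\in I_n$, define
\[
\mathcal R(t,x)=\sup_u\ \sup_{|x'-x|\leq K_0h}\Bigl|\cH^u\bigl(t,x,S,U(t,x)\bigr)-\cH^u\bigl(t_n,x',S^\tau,U^n(x')\bigr)\Bigr|\,.
\]
This field is $\F$-progressive. Since $u^{h\tau}$ minimizes \eqref{policy}, the integrand in \eqref{gap} is at most $2\mathcal R(t,X(t))$ outside $B_t$. By the assumptions on the coefficients,
\[
\mathcal R(t,x)\leq C\bigl(1+|U(t,x)|\bigr)(\dd_t+h)+C\sup_{|x'-x|\leq K_0h}|U^n(x')-U(t,x)|\,.
\]
On each element $E$ of the mesh, we subtract the mean of $U(t)$ from $U^n$ and from $U(t)$. The inverse inequality for polynomials and Poincar\'e's inequality then give
\[
\sup_E|U^n-U(t)|\leq Ch^{-1/2}\Bigl(\int_E|U^n-U(t)|^2+h^2|\partial_xU(t)|^2\rd x\Bigr)^{1/2}\,.
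\]
Moreover, $|U(t,x')-U(t,x)|\leq\int_{x-K_0h}^{x+K_0h}|\partial_xU(t)|$, and an interval of length $2K_0h$ meets a bounded number of elements. Consequently,
\[
\|\mathcal R(t)\|\leq C\bigl(1+\|U(t)\|\bigr)(\dd_t+h)+C\|U^n-U(t)\|+Ch\|\partial_xU(t)\|\,.
\]
By \eqref{euler}, \eqref{level1}, and Theorems \ref{zreg} and \ref{full}, we get $\|\mathcal R\|_{L^2_\F(L^2)}\leq C(h+\tau^{1/2}\ell_\tau)$. Lemma \ref{krylov} and Steps 1 and 2 now yield
\[
Y(0,X_0)\leq\inf_u\mathcal J(u)\leq\mathcal J(u^{h\tau})\leq Y(0,X_0)+C\bigl(h+\tau^{1/2}\ell_\tau\bigr)\,.
\]
Letting $h,\tau\to0$ subject to $h^2\geq\tau(1+\log N)$ identifies the value, and (ii) follows. Assertion (i) is then the case $n=0$ of Theorem \ref{full}, combined with $H^1\subset L^\infty$.
\end{proof}

\begin{remark}
Periodicity can be dropped at the price of a factor $(1+\log N)^{1/4}$ in (i) and (ii). Let the coefficients be given on $\R$, and let $\xi$ be bounded in $W^{2,\infty}(\R)$ and Lipschitz with values in $W^{1,\infty}(\R)$. Choose a smooth $6$-periodic function $\chi$ with $\chi(x)=x$ on $[-1,1]$. For $\rho\geq1$, replace $x$ by $X_0+\rho\,\chi((x-X_0)/\rho)$ in all data. The original and the periodic state agree until they leave $[X_0-\rho,X_0+\rho]$, so the two costs differ by at most $Ce^{-c\rho^2}$ for every control. With the normalized measure, the constants in Theorem \ref{full} do not depend on the period $6\rho$. The period enters only through the embedding $H^1\subset L^\infty$, which contributes a factor $\rho^{1/2}$. It remains to take $\rho$ to be a large multiple of $(1+\log N)^{1/2}$.
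\end{remark}

\end{document}
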